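# An Exact Local Minimum of the Median Residual in N Minimax Fits, for Non-Degenerate Data in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Least median squares (LMS) fitting is NP-hard when the number of parameters is part of the input, so practical methods refine an initial estimate locally. No polynomial bound appears to be known for carrying this refinement through to a true local minimum. We give one. Take $N$ continuous, semistrictly quasiconvex residuals in any dimension, such as reprojection errors or regression residuals, whose minimax problems attain their optima. For non-degenerate data, a deterministic algorithm turns any initial estimate into an exact local minimum of the median that is at least as good, using at most $N$ minimax fits. Noisy measurements are non-degenerate almost surely, and for regression the algorithm runs in polynomial time. We also show that the task is NP-hard when ties are allowed, and PLS-hard when local optimality is strengthened to optimality under exchanges of measurements.

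## 1. Introduction

Robust fitting seeks parameters $\mathbf{x}\in X\subseteq\mathbb{R}^d$ that explain $N$ measurements, many of which may be outliers. Given residuals $r_1,\dots,r_N$, the LMS criterion [18] is

$$\min_{\mathbf{x}\in X} f_K(\mathbf{x}),\qquad f_K(\mathbf{x})=\text{the $K$-th smallest of } r_1(\mathbf{x}),\dots,r_N(\mathbf{x}),\tag{1}$$

with $K=\lceil N/2\rceil$. We allow any $1\le K\le N$. The case $K=N$ is the tractable minimax, or $\ell_\infty$, problem. The median is much harder. Already for linear regression it is NP-hard [3], as is the related problem of consensus maximization [6], and its number of local minima can be exponential in $d$ [15].

For triangulation, Zhang, Chin and Suter [21] therefore aimed at a local guarantee, which can be stated for any fitting problem.

> **Local LMS.** Given an initial estimate $\mathbf{x}_0$, find a local minimizer $\mathbf{x}$ of $f_K$ with $f_K(\mathbf{x})\le f_K(\mathbf{x}_0)$.

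The inequality matters, because an arbitrary local minimum may be a very poor fit. It is not obvious that the local problem is tractable. Finding a local minimizer of a quadratic over a polytope is NP-hard [1]. Even finding a highly accurate stationary point of a smooth function on a box is complete for PPAD ∩ PLS [10].

**Existing algorithms for LMS** Exact global methods take time exponential in $d$ [9, 16, 17]. The Q-sweep method of [21] works in three dimensions and spends $O(N^2\log N)$ time per iteration, with no bound on the number of iterations. In general dimension, order-value optimization [2] and sequential linear programming [4] approach stationary points in the limit.

Matoušek [17] showed that in a non-degenerate LP-type problem, every basis with $k\ge1$ violated constraints has a neighbour with $k-1$. This yields *some* local minimum by greedy insertion, but gives no control of its value. One can instead start at $\mathbf{x}_0$, and repeatedly discard an active measurement and refit. Discarded measurements may then return, and the evident bound on the number of steps is the number of bases, which is exponential in $d$.

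**Our contributions** For the residuals specified in Sec. 2, we prove the following.

- On non-degenerate data, Local LMS is solved deterministically with at most $N$ minimax fits, whatever the dimension (Theorem 1). For regression this is polynomial time (Corollary 1). The method extends to convex programs with discarded constraints (Theorem 4).
- On arbitrary data, $N$ fits give a critical point that is no worse than $\mathbf{x}_0$ (Theorem 2).
- On non-degenerate data, $O(d^2/\varepsilon)$ fits suffice in expectation if the order may rise from $K$ to at most $K+\varepsilon N$ (Theorem 3).
- For the median, a linear number of fits is necessary for deterministic algorithms in the abstract LP-type model (Theorem 5). With ties, Local LMS is NP-hard (Theorem 6). Optimality under exchanges is PLS-hard even on non-degenerate data (Theorem 7).

**Differentiation against descent methods** Our algorithm does not follow a downhill path. It grows a *pinned* set whose fit covers too few measurements, and keeps a *witness* set that certifies a good objective value. Each fit either pins one more measurement or expels one permanently. The expulsion argument resembles guaranteed outlier removal [7], in which a measurement is forced to be an inlier and the outcome is compared with an incumbent. Here the comparison is made relative to the pinned set, and every trial makes progress.

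## 2. Background

Let $X\subseteq\mathbb{R}^d$ be non-empty, closed and convex. Each $r_i:X\to\mathbb{R}$ is continuous and *semistrictly quasiconvex*:

$$r_i(\mathbf{x})\le t,\quad r_i(\mathbf{y})<t\quad\Longrightarrow\quad r_i(\mathbf{x}+\alpha(\mathbf{y}-\mathbf{x}))<t\quad\text{for }0<\alpha\le1.\tag{2}$$

In particular, the sets $\{r_i<t\}$ and $\{r_i\le t\}$ are convex. Convex functions satisfy (2). So does a reprojection error $\|\mathbf{A}\mathbf{x}+\mathbf{b}\|_p/(\mathbf{c}^T\mathbf{x}+e)$ with positive denominator, because $\|\mathbf{A}\mathbf{x}+\mathbf{b}\|_p-t(\mathbf{c}^T\mathbf{x}+e)$ is convex.

For a non-empty set $S\subseteq\{1,\dots,N\}$, put

$$t_S=\min_{\mathbf{x}\in X}\max_{i\in S}r_i(\mathbf{x}).\tag{3}$$

We assume that the minimum is attained. This holds if $X$ is compact, and also for linear regression with $X=\mathbb{R}^d$. The minimizers form a closed convex set, and we let $\mathbf{x}_S$ be its unique point of least Euclidean norm.

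**Definition 1** (Fit). *A* fit *of $S$ computes $(\mathbf{x}_S,t_S)$. The* value, cover *and* strict cover *of $S$ are*

$$w(S)=(t_S,\|\mathbf{x}_S\|),\qquad C(S)=\{i: r_i(\mathbf{x}_S)\le t_S\},\qquad L(S)=\{i: r_i(\mathbf{x}_S)<t_S\}.$$

*Values are compared lexicographically. We set $w(\emptyset)=-\infty$ and $C(\emptyset)=\emptyset$.*

Clearly $S\subseteq C(S)$. We write $S+h$ and $S-h$ for adding and deleting an index.

**Lemma 1.** *If $\emptyset\ne T\subseteq C(S)$, then $w(T)\le w(S)$, with equality only if $(\mathbf{x}_T,t_T)=(\mathbf{x}_S,t_S)$. In particular, $w$ is monotone under inclusion, and all sets between $S$ and $C(S)$ have the same fit.*

*Proof.* At $\mathbf{x}_S$ the residuals in $T$ are at most $t_S$, so $t_T\le t_S$. If $t_T=t_S$, then $\mathbf{x}_S$ is a minimizer for $T$. Hence $\|\mathbf{x}_T\|\le\|\mathbf{x}_S\|$, with equality only if the two points coincide. □

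**Definition 2** (Non-degeneracy). *The data are* non-degenerate *if $r_h(\mathbf{x}_S)\ne t_S$ whenever $|S|\ge K$ and $h\notin S$.*

In words, a measurement that took no part in a fit does not tie with it exactly. Noise in the measurements alone ensures this, for any cameras or design matrix.

**Lemma 2.** *Suppose that $r_i(\mathbf{x})=\|\mathbf{u}_i-\pi_i(\mathbf{x})\|$ for some norm, and that the assumptions above hold for all measurements $\mathbf{u}=(\mathbf{u}_1,\dots,\mathbf{u}_N)$. Then the degenerate $\mathbf{u}$ form a set of Lebesgue measure zero.*

*Proof.* Fix $S$ and $h\notin S$. As functions of $\mathbf{u}$, the number $t_S$ is continuous and $\|\mathbf{x}_S\|$ is lower semicontinuous. Thus $\mathbf{x}_S$ has a Borel graph and is measurable. Neither $t_S$ nor $\mathbf{x}_S$ depends on $\mathbf{u}_h$. Given the other measurements, a tie confines $\mathbf{u}_h$ to the sphere of radius $t_S$ about $\pi_h(\mathbf{x}_S)$, which is a null set. Apply Fubini's theorem and take the union over $(S,h)$. □

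## 3. Locally optimal LMS in any dimension

Algorithm 1, which we call **Q-pin**, maintains the pinned set $P$ and the witness $W$. Each iteration performs one fit.

**Algorithm 1** Q-pin method for Local LMS.

**Require:** Residuals $r_1,\dots,r_N$, order $K$, initial estimate $\mathbf{x}_0\in X$.

1. $P\leftarrow\emptyset$, and $W\leftarrow$ the indices of $K$ smallest residuals at $\mathbf{x}_0$.
2. Choose any $h\in W\setminus C(P)$, and fit $S=P+h$.
3. **If** $|C(S)|=K$, **return** $\mathbf{x}_S$.
4. **If** $|C(S)|<K$, *pin* $h$: set $P\leftarrow S$.
5. **If** $|C(S)|>K$, *expel* $h$: set $W\leftarrow C(S)-h$.
6. Go to Step 2.

Step 5 may change the witness substantially, and may bring in measurements that were never in it before. We will show that an expelled measurement nevertheless cannot return.

### 3.1. Expelling a measurement

Removing active measurements to lower a minimax value is a familiar operation [17, 20]. We need to know that the newly added index $h$ is always one whose removal does so.

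**Lemma 3.** *Let $h\notin C(P)$ and $S=P+h$. Then*

*(a) $w(P\cup L(S))<w(S)$;*

*(b) $r_h(\mathbf{x}_S)=t_S$;*

*(c) if the data are non-degenerate and $|C(S)|>K$, then $w(C(S)-h)<w(S)$.*

*Proof.* (a) This is immediate if $P=\emptyset$. Otherwise $w(P)<w(S)$, because equality would give $P$ and $S$ the same fit by Lemma 1, and hence $h\in C(P)$.

Let $\mathbf{z}=\mathbf{x}_S+\alpha(\mathbf{x}_P-\mathbf{x}_S)$, with $\alpha>0$ so small that the residuals in $L(S)$ remain below $t_S$. If $t_P<t_S$, then by (2) the residuals in $P$ are also below $t_S$ at $\mathbf{z}$. If $t_P=t_S$, then $\|\mathbf{x}_P\|<\|\mathbf{x}_S\|$. In that case $\|\mathbf{z}\|<\|\mathbf{x}_S\|$, and the residuals in $P$ are at most $t_S$ at $\mathbf{z}$. Both cases give (a).

(b) If $h\in L(S)$, then $S\subseteq P\cup L(S)$, which contradicts (a) and monotonicity.

(c) The set $T=C(S)-h$ has at least $K$ elements, and $w(T)\le w(S)$ by Lemma 1. Equality would give $(\mathbf{x}_T,t_T)=(\mathbf{x}_S,t_S)$. By (b) we would have $r_h(\mathbf{x}_T)=t_T$, contrary to Definition 2. □

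### 3.2. Convergence of Q-pin to a local minimum

**Lemma 4.** *If $S\neq\emptyset$ and $k=|C(S)|$, then $\mathbf{x}_S$ is a local minimizer of $f_k$ on $X$, and $f_k(\mathbf{x}_S)=t_S$.*

*Proof.* At $\mathbf{x}_S$, every residual outside $C(S)$ strictly exceeds every residual inside it. This persists on a neighbourhood. There,

$$f_k(\mathbf{x})=\max_{i\in C(S)}r_i(\mathbf{x})\ \ge\ \max_{i\in S}r_i(\mathbf{x})\ \ge\ t_S,$$

with equality throughout at $\mathbf{x}_S$. □

**Theorem 1.** *Let the residuals be as in Sec. 2, and let the data be non-degenerate. For every $d$, $K$ and $\mathbf{x}_0$, Q-pin stops after at most $N$ fits. It returns a local minimizer $\mathbf{x}$ of $f_K$ on $X$ with $f_K(\mathbf{x})\le f_K(\mathbf{x}_0)$.*

*Proof.* We first show that at every visit to Step 2,

$$P\subseteq W\qquad\text{and}\qquad |C(P)|<K\le|W|.\tag{4}$$

This holds initially. It guarantees that Step 2 can choose $h$, and that $S\subseteq W$. Pinning clearly preserves (4). After an expulsion, the new witness $C(S)-h$ contains $P$ and has at least $K$ elements, so (4) holds again. Moreover, Lemma 3(c) and monotonicity give

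$$w(W_{\rm new})<w(P+h)\le w(W_{\rm old}).\tag{5}$$

Thus $P$ only grows, and $w(W)$ never increases.

Next we show that no index is chosen twice. A pinned index stays in $P\subseteq C(P)$, so it is never chosen again. Suppose that $h$ was expelled when the pinned set was $P$, and let $(P',W')$ be any later state. Then $P\subseteq P'\subseteq W'$. If $h\in W'$, then $P+h\subseteq W'$, so $w(W')\ge w(P+h)$. This contradicts (5). Hence $h$ belongs to no later witness.

The algorithm therefore returns after at most $N$ fits, and its output $\mathbf{x}_S$ is a local minimizer by Lemma 4. Let $W_0$ be the initial witness. Since $w(S)\le w(W)\le w(W_0)$,

$$f_K(\mathbf{x}_S)=t_S\le t_{W_0}\le f_K(\mathbf{x}_0).\qquad\square$$

The bound on the number of fits uses only four facts: $w$ is monotone, $S\subseteq C(S)$, $|C(\emptyset)|<K$, and Lemma 3(c). Sec. 4 makes use of this.

### 3.3. Degenerate data

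Call $\mathbf{x}$ *critical* if no $\mathbf{y}\in X$ strictly lowers all the active residuals, meaning those with $r_i(\mathbf{x})=f_K(\mathbf{x})$. This is the condition that the stopping test of Q-sweep is designed to detect.

A critical point need not be a local minimizer, even for non-degenerate data. The median of $|x+1|$, $|x|$ and $|x-1|$ is critical at $0$, where it has a local maximum. Q-pin avoids such points by insisting on $|C(S)|=K$. The weaker goal can be met on all data.

**Theorem 2.** *For residuals as in Sec. 2, degenerate or not, at most $N$ fits suffice to find a critical point $\mathbf{x}$ with $f_K(\mathbf{x})\le f_K(\mathbf{x}_0)$.*

*Proof.* Change Step 3 to return when $|L(S)|<K\le|C(S)|$. Change Step 5 to set $W\leftarrow P\cup L(S)$ when $|L(S)|\ge K$. Invariant (4) is preserved, and (5) follows from Lemma 3(a). As before, the algorithm returns within $N$ fits, and $f_K(\mathbf{x}_S)=t_S\le f_K(\mathbf{x}_0)$.

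Suppose that some $\mathbf{y}$ lowered all the active residuals. By (2) and continuity, a short step from $\mathbf{x}_S$ towards $\mathbf{y}$ would bring every residual in $S$ below $t_S$. This contradicts (3). □

### 3.4. Reducing the number of fits

If the order $K$ is slightly flexible, random choices in Step 2 settle many measurements at once. Part of the proof is the sampling argument of Clarkson [8] and of Gärtner and Welzl [11].

**Lemma 5.** *Every non-empty $S$ has a subset $B$ with $|B|\le 2d+2$ and $w(B)=w(S)$.*

*Proof.* The convex sets $\{\mathbf{x}\in X:r_i(\mathbf{x})<t_S\}$, $i\in S$, have empty intersection. So do the convex sets $\{\mathbf{x}\in X:r_i(\mathbf{x})\le t_S,\ \|\mathbf{x}\|<\|\mathbf{x}_S\|\}$, $i\in S$. By Helly's theorem, each family has at most $d+1$ members with empty intersection. Let $B$ consist of their indices. □

**Theorem 3.** *Under the assumptions of Theorem 1, let $\Delta\in\{1,\dots,N\}$. A randomized algorithm with $O(d^2N/\Delta)$ expected fits returns an order $k$ with $K\le k\le K+\Delta$, and a local minimizer $\mathbf{x}$ of $f_k$ with $f_k(\mathbf{x})\le f_K(\mathbf{x}_0)$.*

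*Proof.* Fit the initial witness $W_0$, and return if $|C(W_0)|\le K+\Delta$. Otherwise set $W=C(W_0)$ and $P=\emptyset$, and proceed in phases.

A phase fixes $A=W\setminus C(P)$ and draws $h_1,\dots,h_m$ independently and uniformly from $A$, where $m=8d+8$. It treats the draws in turn, with $S=P+h_j$:

- If $|C(S)|<K$, pin $h_j$.
- If $K\le|C(S)|\le K+\Delta$, return $\mathbf{x}_S$.
- Otherwise expel $h_j$ and end the phase.

A draw in the current $C(P)$ leaves the fit unchanged and is pinned, so Lemma 3(c) applies to every expulsion. If all $m$ draws are pinned, replace $P$ by $W\cap C(P)$, which also leaves the fit unchanged. Relations (4) and (5) hold as before, and any output is correct by Lemma 4. In addition $|W|\ge K+\Delta$, so $|A|>\Delta$.

Define the set of undecided indices

$$U=\{i\notin P:\ w(P+i)\le w(W)\},$$

and regard $U$ as empty once the algorithm returns. This set only shrinks, and it contains $A$ at the start of a phase. Condition on the state at that moment. Let $q$ be the probability that the phase ends by a return or an expulsion.

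*Case $q\le1/2$.* Let $T$ consist of the starting pinned set and all $m$ draws. An extra draw from $A$ lies outside $C(T)$ only if it raises the value of $T$. By Lemma 5, at most $2d+2$ of the $m+1$ draws lower the resulting value when deleted. By symmetry,

$$\mathbb{E}\,|A\setminus C(T)|\le\frac{2d+2}{m+1}|A|\le\frac{|A|}{4}.$$

When all draws are pinned, all of $A\cap C(T)$ leaves $U$. The expected decrease of $|U|$ is thus at least $(1-q)|A|-|A|/4\ge|A|/4$.

*Case $q>1/2$.* Just before $h_j$ is treated, let $H_j=\{g\in A:|C(P+g)|\ge K\}$ and $p_j=|H_j|/|A|$. Put $p_j=0$ if the phase has already ended. Then $H_j\subseteq U$ and $q=\mathbb{E}\sum_jp_j$.

Given that $h_j\in H_j$, it is uniform in $H_j$. By (5), or because the algorithm returns, every $g\in H_j$ with $w(P+g)\ge w(P+h_j)$ leaves $U$. On average this is at least half of $H_j$. By the Cauchy–Schwarz inequality, the expected decrease is at least

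$$\frac{|A|}{2}\,\mathbb{E}\sum_{j=1}^m p_j^2\ \ge\ \frac{|A|q^2}{2m}\ \ge\ \frac{|A|}{8m}.$$

In either case a phase lowers $|U|$ by at least $\Delta/(8m)$ in expectation. Since $|U|\le N$, the expected number of phases is at most $8mN/\Delta$. Each phase uses at most $m$ fits. □

## 4. Results

We now apply the method to specific problems, and then examine how far its guarantee can be strengthened.

### 4.1. Applications

**Linear regression** Here $r_i(\mathbf{x})=|\mathbf{a}_i^T\mathbf{x}-b_i|$ and $X=\mathbb{R}^d$.

**Corollary 1.** *For non-degenerate rational regression data and rational $\mathbf{x}_0$, Local LMS is solvable in deterministic polynomial time, with $d$ part of the input. Any regression data become non-degenerate, with probability at least $1-2^{-N}$, after a random perturbation of the $b_i$ by at most a prescribed $\sigma>0$ that uses $O(N)$ random bits for each.*

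*Proof.* A fit is a linear program followed by a convex quadratic program. It depends only on rows of the input and takes polynomial time [14]. Theorem 1 gives the first claim.

For the second, let $G=8^N$. Add to each $b_i$ an independent uniform element of $\{\sigma/G,2\sigma/G,\dots,\sigma\}$. For each of the at most $N2^{N-1}$ pairs $(S,h)$, given the other responses, at most two values of $b_h$ create a tie. The probability of degeneracy is at most $N2^N/G\le2^{-N}$. □

**Triangulation** Let $X$ be a bounded polytope with a constant number of faces, lying in front of all cameras. Let the reprojection errors use any $p$-norm. By Lemma 2, Theorem 1 applies to almost all image measurements.

By Lemmas 1 and 5, each fit is an LP-type problem of bounded combinatorial dimension. It therefore takes $O(N)$ expected operations on constant-size subproblems [8]. The whole run takes $O(N^2)$ such operations, compared with $O(N^2\log N)$ time for one iteration of Q-sweep.

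**Convex programs with discarded constraints** Let $Z$ be compact and convex, and let $c,g_1,\dots,g_N$ be continuous and convex on $Z$. Consider

$$\min_{\mathbf{z}\in Z}\ c(\mathbf{z})\quad\text{s.t.}\quad g_i(\mathbf{z})\le0\ \text{ for at least $K$ indices } i.\tag{6}$$

This is the sampled form of a chance-constrained program [5]. When the constraints in $S$ are jointly feasible, let $\mathbf{z}_S$ be the least-norm optimum subject to them.

**Theorem 4.** *Suppose that $g_h(\mathbf{z}_S)\neq0$ for all feasible $S$ with $|S|\ge K$ and all $h\notin S$. Given a feasible point of (6), a local minimizer that is at least as good can be found by computing at most $N+1$ points $\mathbf{z}_S$.*

*Proof.* Put $w(S)=(c(\mathbf{z}_S),\|\mathbf{z}_S\|)$ and $C(S)=\{i:g_i(\mathbf{z}_S)\le0\}$. If $|C(\emptyset)|\ge K$, then $\mathbf{z}_\emptyset$ is globally optimal. Otherwise run Q-pin, starting from $K$ constraints that the given point satisfies. Every witness is feasible, and hence so is every fitted set.

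Let $h\notin C(P)$ and $S=P+h$. Then $\mathbf{z}_P\ne\mathbf{z}_S$, so $w(P)<w(S)$. If $g_h(\mathbf{z}_S)<0$, a short step from $\mathbf{z}_S$ towards $\mathbf{z}_P$ would stay feasible for $S$ and lower the value. Thus $g_h(\mathbf{z}_S)=0$, and Lemma 3(c) follows as before.

The argument of Theorem 1 now gives a set $S$ with $|C(S)|=K$ and no worse objective. Near $\mathbf{z}_S$, the constraints outside $C(S)$ remain violated. Every nearby feasible point of (6) therefore satisfies all the constraints in $S$, so $\mathbf{z}_S$ is a local minimizer. □

### 4.2. Lower bounds

**Number of fits** An abstract LP-type problem [17] is a monotone set function $w$ whose covers $C(S)=\{i:w(S+i)=w(S)\}$ satisfy $C(S)=C(T)$ whenever $S\subseteq T$ and $w(S)=w(T)$. A *basis* is a set whose proper subsets all have smaller value. The problem is non-degenerate if distinct bases have distinct values.

Lemma 3(c) holds in this setting too. We have $w(C(S))=w(S)$. If also $w(C(S)-h)=w(S)$, the unique basis of that value would avoid $h$ and lie in $P$, giving $h\in C(P)$. So Q-pin needs at most $N$ calls to an oracle returning $w(S)$ and $C(S)$, provided that $|C(\emptyset)|<K$. For the median this is optimal up to a constant factor.

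**Theorem 5.** *Let $2\le K\le N$. Consider a deterministic oracle algorithm that, for every non-degenerate LP-type problem on $N$ elements with $C(\emptyset)=\emptyset$ and every $K$-set $W_0$, finds $S$ with $|C(S)|=K$ and $w(S)\le w(W_0)$. It makes at least $(N-K)/2$ calls in the worst case.*

*Proof.* Designate $K-2$ elements as *fillers*. Split the rest into a *chain* $c_1,\dots,c_m$, with $m\ge2$, and *decoys*. Put $v(i)=-2N-i$ for a filler, $v(i)=-N-i$ for a decoy, and $v(c_j)=-j$.

Let $M$ be the set of non-fillers in $S$. Call $M$ *compatible* if it is empty, is a single decoy, or lies in some $\{c_j,c_{j+1},c_{j+2}\}$, where terms beyond $c_m$ are omitted. Define

$$w(S)=\begin{cases}\max_{i\in S}v(i)&\text{if $M$ is compatible,}\\ \sum_{i\in M}2^i&\text{otherwise.}\end{cases}$$

This function is monotone, and $C(S)$ depends only on $w(S)$. The non-empty bases are the singletons and the incompatible sets of non-fillers, and their values are distinct.

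Let $W_0$ consist of the fillers, $c_1$ and $c_2$, so that $w(W_0)=-1$. A set of value $-j$, with $1\le j\le m$, covers the fillers and $\{c_j,c_{j+1},c_{j+2}\}$. Any other set of negative value covers fewer than $K$ elements. The correct outputs are therefore exactly those with $M=\{c_{m-1}\}$ or $M=\{c_{m-1},c_m\}$.

An adversary initially leaves the $N-K$ elements outside $W_0$ unassigned. If a query contains an unassigned element, it declares one such element a decoy. Otherwise it appends two unassigned elements to the chain. In both cases the answer is then determined, regardless of later assignments.

After fewer than $(N-K)/2$ calls, some element is still unassigned. The adversary can end the chain now or extend it by one element, declaring the rest decoys. These two instances have no correct output in common. □

**Ties** Non-degeneracy cannot be dropped from Corollary 1 unless P = NP. The reduction is in the spirit of the densest hemisphere problem [13].

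**Theorem 6.** *For linear regression with $K=\lceil N/2\rceil$ and arbitrary rational data, Local LMS is NP-hard.*

*Proof.* We decide whether a graph on $n$ vertices has an independent set of size $k$, where $1\le k\le n$. Use variables $\mathbf{x}=(z,y_1,\dots,y_n)$.

The *heavy* linear forms are $y_v$ and $3z-y_v$ for each vertex $v$, and $3z-y_u-y_v$ for each edge $uv$. Let $H$ be their number, and take $n+1$ copies of each. The *light* forms are $y_v-2z$, with one copy each. Every copy of a form $\ell$ gives a residual $|1-\ell(\mathbf{x})|$.

Put $K=(n+1)H+k$, and add residuals identically equal to $2$ until $N=2K$. Start from $\mathbf{x}_0=\mathbf{0}$, where $f_K=1$.

Suppose that $I$ is an independent set of size $k$. Take $z=1$, with $y_v=5/2$ on $I$ and $y_v=1/4$ elsewhere. All heavy forms and $k$ light forms are positive at this point. Its small positive multiples have $f_K<1$, so $\mathbf{0}$ is not a local minimizer.

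Conversely, suppose that $f_K(\mathbf{x})\le1$ for some $\mathbf{x}\ne\mathbf{0}$. Then at least $K$ copies of forms are non-negative at $\mathbf{x}$. These must include all heavy forms and at least $k$ light forms. From $0\le y_v\le3z$ and $\mathbf{x}\ne\mathbf{0}$ we get $z>0$. The edge forms then show that the vertices with $y_v\ge2z$ are independent, and there are at least $k$ of them.

Hence the output of Local LMS is $\mathbf{0}$ exactly when there is no independent set of size $k$. □

**Exchanges** A $K$-set $S$ is *exchange-optimal* if replacing one of its elements by an outside element never lowers $t_S$. Hawkins' feasible set algorithm [12] searches by such exchanges. A polynomial algorithm for this stronger notion would solve every problem in the local search class PLS.

**Theorem 7.** *For residuals $r_i(\mathbf{x})=\|\mathbf{x}-\mathbf{p}_i\|^2$ with $d=N$ and $K=N/2$, finding an exchange-optimal set is PLS-hard, even for non-degenerate data.*

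*Proof.* Schäffer and Yannakakis [19] proved the following problem PLS-complete: given a graph with integer edge weights $\omega_{ij}$, find a partition into equal halves whose cut weight cannot be lowered by swapping two vertices.

Let the graph have $N=2K\ge4$ vertices, with weighted degrees $D_i$. Put $c_{ii}=0$ and $c_{ij}=D_i+D_j-2(K-1)\omega_{ij}$ for $i\neq j$. For a $K$-set $S$, the sum of $c_{ij}$ over the unordered pairs in $S$ equals $(K-1)\operatorname{cut}(S)$.

Let $\gamma=N\max(1,\max|c_{ij}|)$ and $\varepsilon=\kappa(\gamma N)^{-3}$, where $\kappa>0$ is a small absolute rational constant. Define

$$\mathbf{p}_i=\mathbf{e}_i-\frac{\varepsilon}{4}\sum_jc_{ij}\mathbf{e}_j,\qquad\text{so that}\qquad \|\mathbf{p}_i-\mathbf{p}_j\|^2=2+\varepsilon c_{ij}+O(\varepsilon^2\gamma^2)\quad(i\ne j).$$

By duality for the smallest enclosing ball, $t_S$ is the maximum of $\sum_{i<j}\lambda_i\lambda_j\|\mathbf{p}_i-\mathbf{p}_j\|^2$ over probability vectors $\lambda$ on $S$. Write $\lambda$ as the uniform vector plus $\eta$. Up to $O(\varepsilon^2\gamma^2)$, this changes the sum by $-\|\eta\|^2+O(\varepsilon\gamma\|\eta\|)$. Therefore

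$$t_S=1-\frac1K+\varepsilon\,\frac{K-1}{K^2}\operatorname{cut}(S)+O(\varepsilon^2\gamma^2).$$

Cut weights are integers, so for small $\kappa$ any swap that lowers the cut also lowers $t_S$. An exchange-optimal set thus solves the partition problem.

It remains to check non-degeneracy. For any non-empty $S$, let $\bar{\mathbf{e}}$ be the centroid of $\{\mathbf{e}_i:i\in S\}$. The mean of $\|\mathbf{x}-\mathbf{e}_i\|^2$ over $S$ is $1-1/|S|+\|\mathbf{x}-\bar{\mathbf{e}}\|^2$. Since $\|\mathbf{p}_i-\mathbf{e}_i\|\le\varepsilon\gamma$, it follows that $t_S=1-1/|S|+O(\varepsilon\gamma)$ and $\|\mathbf{x}_S-\bar{\mathbf{e}}\|=O(\sqrt{\varepsilon\gamma})$. For $h\notin S$ this gives

$$r_h(\mathbf{x}_S)-t_S\ \ge\ 2/|S|-O(\sqrt{\varepsilon\gamma})\ >\ 0.\qquad\square$$

## 5. Conclusions

For non-degenerate, semistrictly quasiconvex residuals, any estimate can be refined to an exact local minimum of the median with $N$ minimax fits, in every dimension. Local LMS regression on such data is thus polynomial, although it is NP-hard in the presence of ties.

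The guarantee is local. The output is no worse than the initial estimate, but it need not be close to the global optimum or lie in the same basin as that estimate. The bounds are theoretical, and we have not evaluated the method experimentally.
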